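# Subject Level Differential Privacy from Mini-Batches Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies subject level differential privacy (DP) for training in which each step sees only a fresh mini-batch of data items and the subjects who own them. With item sampling rate $q$ and at most $k$ items per subject, the best known noise is proportional to the subject sampling fraction $\min\{1,kq\}$. We determine the least possible noise up to a constant factor. Over $T$ steps it is smaller by a factor of $\log T$ when subjects are uncapped, and by $(\log T/\log\log T)^2$ when $kq$ is constant, until it reaches the noise of item level DP. The optimal algorithm weights each subject's averaged gradient using a Laguerre polynomial. Some weights are negative, and we prove that this is necessary.

We also prove a lower bound for all adaptive mini-batch algorithms. In convex learning with no cap, batches of size $B$ incur the privacy error of about $B\log T$ subjects, however many single-item subjects the dataset contains.

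## 1 Introduction

Item level DP hides one training record. Subject level DP hides every record belonging to one person. Marathe, Kanani, Peterson and Steele [1] proposed two ways for a federation user to enforce the stronger guarantee locally. Both sample a mini-batch of items and inspect who owns them. *LocalGroupDP* scales its noise to the largest group of items with a common subject. *HiGradAvgDP* replaces each subject's gradients by their average.

Neither algorithm carries a private record of subjects from one step to the next. Sometimes no such record is available. Consider an aggregator that samples devices, sees which of them share an account, releases an update and erases its inputs. A person with many devices enters the batch often, and the noise must cover that person even if everyone else has one device. Marathe et al. identify this *subject sampling fraction* as a main obstacle to utility.

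We ask whether the obstacle belongs to these algorithms or to the mini-batch itself. **How little noise can suffice for a rule that sees only the mini-batch?**

The answer is the noise of item level DP-SGD multiplied by an explicit *effective subject size* $\kappa$. For *HiGradAvgDP* the multiplier is $\min\{k,1/q\}$. The table gives the ratio of the two, up to constants, whenever $\kappa>1$.

| Cap on items per subject | Optimal noise reduction |
|---|---|
| none, or $kq\ge\ln T$ | $\ln T$ |
| $kq$ constant | $(\ln T/\ln\ln T)^2$ |
| $kq\le T^{-1/10}$ | constant |

Our algorithm, *SignedAvgDP*, attains these gains by making a frequently sampled subject cancel most of its own influence. Adapting only the noise to the batch gains nothing. In particular, the calibration proposed for *LocalGroupDP* does not give subject level DP in the sampling model on which its accounting rests.

We then analyze excess population loss for Lipschitz convex losses. For every list of subject sizes, the privacy error of *SignedAvgDP* is optimal among mini-batch algorithms with a comparable Rényi guarantee. It is within $\sqrt{\ln(1/\delta)}$ of optimal among all $(\varepsilon,\delta)$-DP mini-batch algorithms.

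Ganesh [2] and Schuchardt et al. [3] give tight group privacy analyses of subsampled Gaussian noise. They fix the algorithm and optimize the accounting, whereas we optimize the algorithm. Charles et al. [4], Chua et al. [5] and Kato et al. [6] organize data by subject in order to cap, sample or reweight subjects. Such access can remove the factor $\kappa$, so our lower bound measures what it is worth. Epasto, Lyu and Manurangsi [7] show that user level DP can require large memory in streaming problems. Their bounds concern space rather than the noise in sampled gradients.

Our polynomial methods come from the estimation of unseen species. Alternating weights go back to Good and Toulmin [8]. Logarithmic gains and matching lower bounds are due to Valiant and Valiant [9], Orlitsky, Suresh and Wu [10], and Wu and Yang [11]. Laguerre polynomials also appear in that literature. Acharya et al. [12] make such estimators item level private. To our knowledge, they have not been used to reduce the privacy loss of another computation.

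Section 2 defines the model. Section 3 gives the algorithm and the optimal noise, Section 4 treats utility loss, and Section 5 concludes.

## 2 Mini-Batch Algorithms

A dataset is a finite multiset of *items*, each a pair (subject, record). It has *cap* $k\in\mathbb N\cup\{\infty\}$ if no subject has more than $k$ items. Two datasets are *adjacent* if one is obtained by deleting all items of one subject from the other.

**Definition 2.1.** An algorithm $\mathcal A$ is *subject level $(\varepsilon,\delta)$-DP* if, for all adjacent $D,D'$ with cap $k$ and all events $E$,
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta .$$

**Definition 2.2.** A *mini-batch algorithm* runs for $T$ steps. At step $t$, each item enters the batch independently with probability $q$. The algorithm publishes $Y_t$, computed from the batch, $Y_1,\dots,Y_{t-1}$ and fresh randomness. Privacy is required of the transcript $(Y_1,\dots,Y_T)$.

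Independent sampling and published steps are the setting of the moments accountant [13], which [1] uses. Subject names persist across steps, and computation is unrestricted.

**Definition 2.3.** A *batch rule* is a randomized map from a multiset of pairs (subject, gradient) to $\mathbb R^d$, applied at every step. Gradients are clipped to norm at most $1$. The rule has *noise scale* $\sigma$ if it returns the sum of the gradients plus $\mathcal N(0,\sigma^2I)$ whenever no subject is repeated. On other batches it may do anything. We call it private if training with it is private for every loss.

Put $\lambda=\ln T$ and $\ell=\ln(1/\delta)$. Fix any $\beta\ge1$. Throughout, $T$ is sufficiently large in terms of $\beta$, and
$$\varepsilon\le1,\qquad T^{-\beta}\le q\le\tfrac12,\qquad T^{-\beta}\le\delta\le\varepsilon^2/\lambda .$$
Constants $C$, and those in $\lesssim$ and $\asymp$, depend only on $\beta$.

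**Definition 2.4.** Let
$$\bar k=\min\{k,\lceil\lambda/q\rceil\},\qquad R=\ln\Big(e+\frac{\lambda}{\bar kq}\Big),\qquad m=\frac\lambda R .$$
The *effective subject size* is $\kappa=\max\{1,\bar k/m^2\}$.

We have $1\lesssim m\le\lambda$. We also have $\kappa q\lesssim1$, because $\ln^2(e+u)/u$ is bounded for $u=\lambda/(\bar kq)\ge1/2$. With no cap, $\kappa\asymp\max\{1,1/(q\lambda)\}$.

We call an algorithm *moment bounded* if the order 2 Rényi divergence between its transcripts on adjacent datasets is at most $\varepsilon^2/\ell$. The moments accountant proves this for DP-SGD, up to a constant.

## 3 Enforcing Subject Level Privacy with the Least Noise

Item level DP-SGD uses $\sigma\asymp q\sqrt{T\ell}/\varepsilon$ when $q^2T$ is large enough [13]. We show that the optimal subject level rule replaces $q$ by $\kappa q$.

### 3.1 Signed Gradient Averaging

The Laguerre polynomials are $L_c(y)=\sum_{i=0}^c\binom ci(-y)^i/i!$. A subject with $j$ items has $c\sim\mathrm{Bin}(j,q)$ of them in the batch. Since $\mathbb E\binom ci=\binom jiq^i$, we have the classical identity
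$$\mathbb E\,L_c(a)=L_j(qa).\tag{1}$$
The weight $1-L_c(a)$ is $a$ for a subject seen once. Yet when $qa\le1$, its expectation is bounded by a constant for subjects of every size. We take $a$ as large as the fluctuations of the weight allow.

Set $\theta=10^{-7}$, $x=\theta/\kappa$, $a=x/q$ and $b=T^{1/5}$. Define
$$v(c)=\begin{cases}1-L_c(a)&\text{if }|1-L_c(a)|\le b,\\0&\text{otherwise,}\end{cases}\qquad \omega(j)=\mathbb E\,v(\mathrm{Bin}(j,q)).$$
Let $\tau=C_0\sqrt{T\ell}/\varepsilon$ for a large constant $C_0$.

**Algorithm 1 (*SignedAvgDP*).** At each step:

1. Sample the batch, and compute and clip its gradients.
2. For each subject $i$ present, let $c_i$ be its number of sampled items and $\bar g_i$ the average of their gradients.
3. Publish $Y_t=\frac1a\big(\sum_i v(c_i)\,\bar g_i+\mathcal N(0,\tau^2I)\big)$.
4. Take a gradient step using $Y_t$.

Apart from normalization, *HiGradAvgDP* is the choice $v(c)=\mathbf 1\{c\ge1\}$.

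**Lemma 3.1.** If $kq\ge T^{-1/10}$, then $v(0)=0$, $v(1)=a$, and for all $1\le j\le k$,
$$\tfrac1{16}\min\{1,jx\}\le\omega(j)\le3\min\{1,jx\}.$$

Thus every subject has positive expected weight. The realized weights can be very large, but under strong noise only their mean matters.

**Lemma 3.2.** Let $b\ge1$ and $\tau\ge8$. Let $V$ be a random vector with $\|V\|\le b$ and $\|\mathbb EV\|\le3$. Let $Q=\mathcal N(0,\tau^2I)$, and let $P$ be the law of $V$ plus an independent draw from $Q$. For every integer $s$ with $|s|b^2\le\tau$,
$$\mathbb E_Q(dP/dQ)^s\le\exp(Cs^2/\tau^2).$$

Both lemmas are proved in the appendix.

**Theorem 3.3.** If $kq\ge T^{-1/10}$, then *SignedAvgDP* is subject level $(\varepsilon,\delta)$-DP and moment bounded. Its noise scale is
$$\sigma\asymp\frac{\kappa q\sqrt{T\ln(1/\delta)}}{\varepsilon}.$$

*Proof.* As $v(1)=a$, the noise scale is $\tau/a=\kappa q\tau/\theta$.

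Fix the published history and a subject with $j$ items. Given its count, its sampled items form a uniformly random subset. Its contribution $V=v(c)\bar g$ therefore has mean $\omega(j)$ times its average gradient. So $\|\mathbb EV\|\le3$ and $\|V\|\le b$. The other contributions are independent of $V$, and adding them is post-processing.

Apply Lemma 3.2 with $s=\alpha$ and $s=1-\alpha$, for an integer $2\le\alpha\le\tau/b^2$. Each step has Rényi divergence of order $\alpha$ at most $C\alpha/\tau^2$ in both directions. By adaptive composition [14], the transcript has divergence at most $C\alpha\varepsilon^2/(C_0^2\ell)$.

Taking $\alpha=2$ gives the moment bound. The choice $\alpha=1+\lceil2\ell/\varepsilon\rceil$ is admissible because $\ell\le\beta\ln T$, and it gives divergence at most $\varepsilon/2$. Conversion to $(\varepsilon,\delta)$-DP adds $\ell/(\alpha-1)\le\varepsilon/2$ [14]. ∎

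### 3.2 Limits of Batch Rules

A statistic that barely reacts to subjects of any size must react even less to small subjects. Put $\gamma=T^{-2\beta-2}$.

**Lemma 3.4.** For $\varphi:\{0,\dots,\bar k\}\to\mathbb R$, let $\hat\varphi(j)=\mathbb E\varphi(\mathrm{Bin}(j,q))$ and $M=\max_{K\le\bar k}|\hat\varphi(K)-\hat\varphi(0)|$. For $1\le j\le\bar k$,
$$|\hat\varphi(j)-\hat\varphi(0)|\lesssim\frac j\kappa\big(M+\gamma\|\varphi\|_\infty\big).$$

We also use a standard fact about coins.

**Lemma 3.5.** If $T$ independent signs of mean $u$ are $(\varepsilon,\delta)$-indistinguishable from $T$ independent fair signs, then $|u|\lesssim\varepsilon/\sqrt{T\ell}$.

The proofs appear in the appendix.

Given a rule, let $\varphi(c)$ be the probability that its first output coordinate is positive when the batch consists of $c$ copies of the unit gradient $e_1$ from one fixed subject. Call the rule *unsigned* if $\varphi(c)\ge1/2$ for all $c$. This covers all nonnegative weights, with any batch-dependent level of Gaussian noise.

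**Theorem 3.6.** Every subject level $(\varepsilon,\delta)$-DP batch rule with noise scale $\sigma$ satisfies
$$\max\{\sigma,1\}\gtrsim\frac{\kappa q\sqrt{T\ln(1/\delta)}}\varepsilon .$$
For unsigned rules, $\kappa q$ may be replaced by $\min\{1,kq\}$.

*Proof.* Use a linear loss. Compare the empty dataset with one subject owning $j\le k$ items of gradient $e_1$. The first coordinates of the outputs are independent, and are positive with probabilities $1/2$ and $\hat\varphi(j)$ respectively. By Lemma 3.5,
$$|\hat\varphi(j)-\tfrac12|\lesssim\varepsilon/\sqrt{T\ell}\qquad(j\le k).\tag{2}$$
With $\Phi$ the normal distribution function,
$$\varphi(1)-\tfrac12=\Phi(1/\sigma)-\tfrac12\ge\frac1{3\max\{\sigma,1\}}.$$
Now $\hat\varphi(1)-\hat\varphi(0)=q(\varphi(1)-\frac12)$ and $\gamma\le\varepsilon/\sqrt{T\ell}$. Lemma 3.4 with $j=1$ gives the first claim.

For an unsigned rule take $j=\min\{k,\lfloor1/q\rfloor\}$. Keeping only the term $c=1$ gives $\hat\varphi(j)-\frac12\ge(jq/e)(\varphi(1)-\frac12)$. The second claim follows from (2). ∎

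Theorems 3.3 and 3.6 match when $kq\ge T^{-1/10}$, since the lower bound then exceeds $1$. In the remaining range $m\le10$ and $\kappa\asymp k$, so the usual subsampling calibration at rate $kq$ is already optimal wherever it applies.

*LocalGroupDP* is unsigned, and uses item level noise on batches with no repeated subject. If that noise scale is at least $1$, Theorem 3.6 shows that it fails to be $(\varepsilon,\delta)$-DP once $\min\{k,1/q\}$ exceeds a constant. No choice of noise for larger groups repairs it. A large subject reveals itself by how often it appears alone.

### 3.3 Composition Across Federation Users

Suppose the server sees every step, and a subject may have up to $k$ items at each user. Theorems 3.3 and 3.6 then hold with $T$ counting the steps of all users. The upper bound never requires different steps to use the same dataset. For the lower bound, give the subject the same items at every user.

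## 4 Utility Loss

Let $f(w,z)$ be convex and $1$-Lipschitz in $w$ on the unit ball of $\mathbb R^d$. There are $n$ independent subjects, with $k_1,\dots,k_n\le k$ items. Every record has marginal law $\mathcal D$, and the records of one subject may be arbitrarily dependent.

Write $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$. The *excess population loss* of a model $\hat w$ computed from the transcript is $\mathbb EF(\hat w)-\min F$. The sizes may be used for tuning, but privacy must hold on all datasets with cap $k$. Define
$$n_{\rm eff}=\sum_{i=1}^n\min\{1,k_i/\kappa\}.$$

### 4.1 General Utility Loss for Mini-Batch Algorithms

We now allow arbitrary adaptive messages. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Set $h=\varepsilon/\sqrt\ell$ for a moment bounded algorithm, and $h=\varepsilon$ for any other $(\varepsilon,\delta)$-DP algorithm.

In both cases adjacent datasets give transcripts with $H\le h$. In the first, $H^2$ is at most the Rényi divergence. In the second, the two laws are a post-processing of $(\varepsilon,\delta)$ randomized response [15], so $H^2\le\delta+\varepsilon^2/8$.

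**Theorem 4.1.** Let $\mathcal A$ be a subject level $(\varepsilon,\delta)$-DP mini-batch algorithm, with $\delta\le(\varepsilon q/\lambda)^3$. Let $D$ have cap $k$, and let $D_j$ be $D$ plus a new subject with $j\le k$ copies of one record. Then
$$H(\mathcal A(D),\mathcal A(D_j))\lesssim h\min\{1,j/\kappa\}.$$

*Proof.* We may assume $j\le\bar k$, since otherwise $j/\kappa\gtrsim1$. We compare all the datasets $D_K$, $0\le K\le\bar k$.

Given the history, let $u_{c,t}$ be the density of $Y_t$ when $c$ copies are sampled, with respect to the sum of these laws over $c\le\bar k$. Under $D_K$, the density of $Y_t$ is $p_{K,t}=\mathbb E\,u_{\mathrm{Bin}(K,q),t}$. The first $t$ messages have density $P_{K,t}=\prod_{s\le t}p_{K,s}$.

*A signed representation.* The right side of Lemma 3.4, as a function of $\varphi$, is the support function of a sum of two convex bodies. By separation, the functional $\varphi\mapsto\hat\varphi(j)-\hat\varphi(0)$ lies in that sum. So there are coefficients, independent of $t$ and the history, with
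$$p_{j,t}-p_{0,t}=\sum_K\alpha_K(p_{K,t}-p_{0,t})+\sum_c r_cu_{c,t},\tag{3}$$
where $\sum|\alpha_K|\le A$, $\sum|r_c|\le A\gamma$ and $A=Cj/\kappa$.

*Good transcripts.* Let $G_t$ be the event that $P_{0,s}>0$ and $P_{K,s}/P_{0,s}\in[1/6,6]$ for all $K\le\bar k$ and $s\le t$.

Fix $K$, and let $E$ be the event that its ratio ever exceeds $6$. Splitting by the first such time gives $6\Pr_0[E]\le\Pr_K[E]\le e\Pr_0[E]+\delta$, so $\Pr_0[E]\le\delta$. In the same way, the ratio falls below $1/6$ with $\Pr_0$-probability at most $2\delta$. A union bound and one more use of privacy give
$$\Pr\nolimits_0[G_T^c]+\Pr\nolimits_j[G_T^c]\lesssim\bar k\delta.\tag{4}$$

*The loss of each step.* Put $\xi_{K,t}=p_{K,t}/p_{0,t}-1$ and
$$I_{K,t}=\tfrac12\sqrt{P_{0,t-1}P_{K,t-1}}\,\big(\sqrt{p_{0,t}}-\sqrt{p_{K,t}}\big)^2 .$$
Telescoping gives $\sum_t\int I_{K,t}=H^2(\mathcal A(D),\mathcal A(D_K))\le h^2$. On $G_t$ we have $1+\xi_{K,t}\in[1/36,36]$ and $I_{K,t}\asymp P_{0,t}\xi_{K,t}^2$. Hence, for every $K$,
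$$\sum_t\mathbb E_0[\mathbf 1_{G_t}\xi_{K,t}^2]\lesssim h^2.$$

By (3), $\xi_{j,t}=X_t+Z_t$, where $X_t=\sum_K\alpha_K\xi_{K,t}$ and $\mathbb E_0[\mathbf 1_{G_t}|Z_t|]\le A\gamma$. On $G_t$ we have $\xi_{j,t}^2\le4X_t^2+72|Z_t|$, as one sees by considering which of $|X_t|,|Z_t|$ is larger. Minkowski's inequality now gives
$$\sum_t\int_{G_t}I_{j,t}\lesssim A^2h^2+TA\gamma.\tag{5}$$

*Summing the steps.* Let $S_t=\int_{G_t}\sqrt{P_{0,t}P_{j,t}}$, so that $S_0=1$. Then
$$S_{t-1}-S_t=\int_{G_t}I_{j,t}+\int_{G_{t-1}\setminus G_t}\sqrt{P_{0,t-1}P_{j,t-1}}\;\frac{p_{0,t}+p_{j,t}}2 .$$
The last integrand is at most $\sqrt6\,(P_{0,t}+P_{j,t})$. By (4) and (5),
$$H^2(\mathcal A(D),\mathcal A(D_j))\le1-S_T\lesssim A^2h^2+TA\gamma+\bar k\delta .$$
Finally, $A\gtrsim q$, $h^2\gtrsim\varepsilon^2/\lambda$ and $\bar k\le2\lambda/q$. The choices of $\gamma$ and $\delta$ make the first term dominate. ∎

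The theorem also covers hidden local steps. A round of $E$ private steps can be simulated from the union of its batches, so it counts as one step with rate $1-(1-q)^E$, provided this is at most $1/2$.

We convert Theorem 4.1 into an error bound by the fingerprinting argument of Dwork et al. [16].

**Theorem 4.2.** Suppose also that $\delta\le1/d$. For every such algorithm for the loss $f(w,z)=-\langle w,z\rangle$, and all sizes $k_1,\dots,k_n$, some data distribution has excess population loss
$$\gtrsim\min\Big\{1,\frac{\sqrt d}{h\,n_{\rm eff}}\Big\}.$$

*Proof.* Draw $\mu$ uniformly from $[-1,1]^d$. For each subject draw $X_i\in\{\pm1\}^d$ with independent coordinates and mean $\mu$, and draw $\chi_i\sim\mathrm{Bernoulli}(p)$. All its records equal $\chi_iX_i/\sqrt d$. Averaged over $\mu$, the excess loss is
$$\frac p{\sqrt d}\,\mathbb E\big[\|\mu\|-\langle\hat w,\mu\rangle\big],\qquad\text{and}\qquad\mathbb E\|\mu\|\ge\sqrt d/2 .$$
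Differentiating the likelihood in coordinate $r$ gives
$$(1-\mu_r^2)\,\partial_r\mathbb E[\hat w_r\mid\mu]=\sum_i\mathbb E[\chi_i\hat w_r(X_{ir}-\mu_r)\mid\mu].$$
Integrate by parts and sum over $r$. With $U_i=\langle\hat w,X_i-\mu\rangle$,
$$2\,\mathbb E\langle\hat w,\mu\rangle=p\sum_i\mathbb E[U_i\mid\chi_i=1].$$

Fix $\mu$ and the data. Let $P$ and $Q$ be the laws of $\hat w$ with and without subject $i$. By Cauchy–Schwarz,
$$|\mathbb E_PU_i-\mathbb E_QU_i|\le2H(P,Q)\sqrt{\mathbb E_PU_i^2+\mathbb E_QU_i^2}.$$
Privacy and $U_i^2\le4d$ give $\mathbb E_PU_i^2\le e\,\mathbb E_QU_i^2+4$. Without subject $i$, the model is independent of $X_i$ given $\mu$. So $\mathbb E_QU_i$ averages to $0$ over the data, and $\mathbb E_QU_i^2$ averages to at most $1$.

Theorem 4.1 and Jensen's inequality yield $\mathbb E\langle\hat w,\mu\rangle\le Cph\,n_{\rm eff}$. With $p=\min\{1,\sqrt d/(4Ch\,n_{\rm eff})\}$, the excess loss is at least $p/4$. ∎

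### 4.2 Utility Loss for *SignedAvgDP*

Let $\Omega=\sum_i\omega(k_i)$ and $\pi_i=\omega(k_i)/\Omega$. By Lemma 3.1, $\Omega\asymp n_{\rm eff}$ and $\|\pi\|_2\lesssim n_{\rm eff}^{-1/2}$. For equal sizes, $\|\pi\|_2=n^{-1/2}$.

**Theorem 4.3.** If $kq\ge T^{-1/10}$ and $T\ge n^3$, then averaged projected gradient descent with *SignedAvgDP* has excess population loss
$$\lesssim\|\pi\|_2+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon\,n_{\rm eff}}.$$

*Proof.* Let $\zeta=\|\pi\|_2+\tau\sqrt d/(\Omega\sqrt T)$. We may assume $\zeta\le1$. Start at $0$, and use the gradient estimate $aY_t/\Omega$ with step size $\eta=1/(T\zeta)$.

Let $f_i$ be the average loss of subject $i$. The estimate is unbiased for a subgradient of $\hat F=\sum_i\pi_if_i$. Without the Gaussian noise, its second moment is at most
$$\Gamma^2=1+\frac{b^2}{\Omega^2}\sum_i\min\{1,k_iq\}\lesssim1+\frac{b^2}\Omega,$$
where we used $\kappa q\lesssim1$. Since $1/\Omega\le\zeta$ and $\zeta\ge n^{-1/2}\ge T^{-1/6}$, we have $\Gamma^2/T\lesssim\zeta^4$. For a minimizer $w^*$ of $F$, the standard analysis of stochastic gradient descent gives
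$$\mathbb E[\hat F(\hat w)-\hat F(w^*)]\le\frac1{2\eta T}+\frac\eta2\Big(\Gamma^2+\frac{d\tau^2}{\Omega^2}\Big)\lesssim\zeta .$$

Negative weights can make a batch loss nonconvex, so we run the stability argument of Bassily et al. [17] in expectation. Replace subject $i$'s records by an independent copy, keeping the same sampled positions and noise. Let $\Delta_t^2$ be the mean squared distance between the two iterates. All $\pi_r$ are nonnegative, so monotonicity of subgradients gives
$$\Delta_{t+1}^2\le\Delta_t^2+4\eta\pi_i\Delta_t+4\eta^2\Gamma^2 .$$
Summing and solving the quadratic inequality gives $\max_t\Delta_t\le4\eta T\pi_i+2\eta\Gamma\sqrt T$.

The second run is independent of $f_i$, which is $1$-Lipschitz and has mean $F$. Therefore
$$\mathbb E[F(\hat w)-\hat F(\hat w)]\le\sum_i\pi_i\big(4\eta T\pi_i+2\eta\Gamma\sqrt T\big)\lesssim\zeta .$$
As $\mathbb E\hat F(w^*)=F(w^*)$, the theorem follows. ∎

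Combining Theorems 4.2 and 4.3 with the classical non-private lower bound $n^{-1/2}$ gives the following.

**Corollary 4.4.** Let there be no cap, and let the data consist of $n$ single-item subjects. Write $B=qn$. Suppose $T\ge n^3$ and $\delta\le\min\{(\varepsilon q/\lambda)^3,1/d\}$. The minimax excess population loss of moment bounded, subject level $(\varepsilon,\delta)$-DP mini-batch algorithms is
$$\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon\min\{n,\,B\ln T\}}\Big\}.$$
Without moment boundedness, the lower bound holds with $\sqrt{\ln(1/\delta)}$ removed.

## 5 Conclusion

A mini-batch carries enough information to reduce the subject sampling fraction from $\min\{1,kq\}$ to $\kappa q$, and no further. The reduction requires signed weights. Any larger gain needs a resource outside the model, such as private memory or access to the data by subject.

Our results are asymptotic. We have not optimized constants or run experiments. For adaptive algorithms that are not moment bounded, a factor $\sqrt{\ln(1/\delta)}$ in the utility bound remains open.

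## A Additional Proofs

**Proof of Lemma 3.1.** We use three classical facts [18]. For $y>0$, and $\Xi$ a Gamma variable of shape $j+1$ and scale $1$,
$$|L_j(y)|\le e^{y/2},\qquad L_j(y)=e^y\,\mathbb EJ_0\big(2\sqrt{y\Xi}\big),\qquad|J_0(y)|\le\min\Big\{1,\sqrt{\tfrac2{\pi y}}\Big\}.$$

If $jx\le1$, the terms of $L_j(x)$ alternate and decrease, so $\frac34jx\le1-L_j(x)\le jx$. If $jx>1$, then $x\Xi\ge1$ with probability at least $1/2$, since the median of $\Xi$ exceeds $j$. This gives $-e^{x/2}\le L_j(x)\le e^x(1+\pi^{-1/2})/2\le7/8$. In both cases,
$$\tfrac18\min\{1,jx\}\le1-L_j(x)\le2.1\min\{1,jx\}.$$
By (1), it remains to show that truncation spares $c=1$ and changes the mean by at most $\min\{1,jx\}/16$.

If $a\le\lambda/4$, then $|1-L_c(a)|\le1+T^{1/8}\le b$ for every $c$, and nothing is truncated.

Suppose $a>\lambda/4$. Since $a\le\theta m^2/(\bar kq)$ and $m\le\lambda$, we have $\bar kq<\lambda$, and hence $\bar k=k$. Put $r=\lceil m/20\rceil$, so that $1\le r\le a$. For $i\le c$ we have $a^i/i!\le(a/r)^ce^r$. Therefore
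$$|1-L_c(a)|\le e^r(2a/r)^c .$$
Also $2ea/r\le40e\theta m/(kq)\le e^R$. For $c\le r$, the weight is thus at most
$$(2ea/r)^r\le e^{rR}\le T^{1/20}(e+\lambda T^{1/10})\le b .$$

Only counts $c>r$ can be truncated. Such a count has probability at most $(ejq/r)^c$. The mean therefore changes by at most $\sum_{c>r}u^c$, where $u=2e^2jx/r^2$. From $jx\le\theta m^2$ we get $u\le800e^2\theta$, and also $u\le2e^2\min\{1,jx\}$. So the change is at most
$$2u^2\le3200e^4\theta\min\{1,jx\}\le\tfrac1{16}\min\{1,jx\}.\qquad∎$$

**Proof of Lemma 3.2.** Assume $s\ne0$. Put $\mu=\mathbb EV/\tau$ and $U=(V-\mathbb EV)/\tau$, so that $\|U\|\le\nu:=2b/\tau$. For a standard Gaussian vector $G$, let
$$\rho=\mathbb E_U\exp\big(\langle U,G\rangle-\|U\|^2/2\big).$$
Changing measure to the Gaussian centered at $\mathbb EV$ and applying Cauchy–Schwarz,
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^s=\mathbb E\big[e^{(s-1)(\langle\mu,G\rangle+\|\mu\|^2/2)}\rho^s\big]\le e^{Cs^2/\tau^2}\,(\mathbb E\rho^{2s})^{1/2}.$$

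For a positive integer $p$, take independent copies $U_1,\dots,U_p$ of $U$. Gaussian integration and Hoeffding's lemma give
$$\mathbb E\rho^p=\mathbb E\exp\Big(\sum_{i<j}\langle U_i,U_j\rangle\Big)\le e^{p^4\nu^4/8}.$$
In particular $\mathbb E(\rho-1)^2\le4\nu^4$, since $\mathbb E\rho=1$ and $\nu^2\le1/2$.

For negative powers, Jensen's inequality gives $\rho\ge e^{-\nu^2/2}$. With $p=2|s|$ we have $(p+2)\nu^2/2\le1$. Taylor's theorem then yields
$$\rho^{-p}\le1-p(\rho-1)+\tfrac e2\,p(p+1)(\rho-1)^2 .$$
For either sign of $s$, it follows that $\mathbb E\rho^{2s}\le\exp(Cs^4b^4/\tau^4)\le\exp(Cs^2/\tau^2)$. ∎

**Proof of Lemma 3.4.** The claim is immediate if $j/\kappa\gtrsim1$. So assume $\kappa=\bar k/m^2$ and $j\le\bar k/2$. Fix $0\le i<j$. Put $N=\bar k-i\ge\bar k/2$ and $\psi(c)=\mathbb E\varphi(c+\mathrm{Bin}(i,q))$. For $p\in[0,1]$, define
$$g(p)=\mathbb E\hat\varphi(i+\mathrm{Bin}(N,p))=\mathbb E\psi(\mathrm{Bin}(N,pq))=\sum_{r=0}^N\binom Nr(pq)^r\Delta^r\psi(0),$$
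where $\Delta$ is the forward difference. The first expression shows that $|g-\hat\varphi(0)|\le M$ on $[0,1]$, and that $g'(0)=N(\hat\varphi(i+1)-\hat\varphi(i))$. Term $r\ge1$ of the last expression has magnitude at most $(2e\bar kq/r)^r\|\varphi\|_\infty$.

Let $u=\lambda/(\bar kq)\ge1/2$, and let $r_0=\lceil C_1m\rceil\lesssim m$ for a large constant $C_1$. For $r>r_0$,
$$\frac r{2e\bar kq}\ge\frac{C_1u}{2e\ln(e+u)}\ge\sqrt{e+u}=e^{R/2}.$$
The terms beyond $r_0$ thus total at most $2e^{-C_1\lambda/2}\|\varphi\|_\infty\le\gamma\|\varphi\|_\infty$.

The Markov brothers' inequality bounds the derivative of a polynomial of degree $r_0$ on $[0,1]$ by $2r_0^2$ times its maximum modulus there. Applied to the truncation of $g-\hat\varphi(0)$, it gives
$$|\hat\varphi(i+1)-\hat\varphi(i)|\le\frac{4r_0^2}{\bar k}\big(M+\gamma\|\varphi\|_\infty\big).$$
Summing over $i<j$ proves the lemma. ∎

**Proof of Lemma 3.5.** Let $S$ be the sum of the signs. Our conventions make $\ell$ large and $\ell/T$ small. By Stirling's formula there is an absolute $c_0>0$ such that $E=\{S\ge c_0\sqrt{T\ell}\}$ has probability at least $\delta^{1/4}$ for fair signs.

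By symmetry take $u\ge0$, and suppose $u\ge u_0:=3\varepsilon/(c_0\sqrt{T\ell})$. Replacing each sign by a fair one with a suitable probability is post-processing and preserves the fair law. We may therefore assume $u=u_0$.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the likelihood ratio on $E$ is at least $\exp(u_0S-Tu_0^2)\ge e^{2\varepsilon}$. Indistinguishability then forces
$$\delta\ge(e^{2\varepsilon}-e^\varepsilon)\delta^{1/4}\ge\varepsilon\delta^{1/4}\ge\delta^{3/4},$$
which is impossible for $0<\delta<1$. ∎
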